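# A necessary and sufficient design condition for structure detection in varying-coefficient partially linear models with bounded measurable coefficients

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62G08, 62G10, 62G20

**Keywords:** Parametric component detection; Variable selection; Selection consistency; Moment generating function order; Varying-coefficient partially linear model

## Abstract

We ask when the zero, constant and varying slopes of a varying-coefficient model can be identified consistently if the coefficient functions are only bounded and measurable. The covariates have a known compact support $S$, and their joint density with the index is positive and continuous but unknown. The errors are either independent of the design with an arbitrary unknown law, or sub-Gaussian with a law depending only on the index. We prove that the type of the $j$th slope can be identified consistently if and only if a number $\kappa_j(S)$, determined by $S$ alone, is positive. In that case we give a rule that almost surely makes finitely many mistakes. It can also decide whether the slope is a step function with at most a given number of jumps. If $\kappa_j(S)=0$, no test consistently separates a zero slope from a nonzero constant, even when all coefficients are continuous. For finite $S$ the condition reduces to a comparison of moment generating functions. It holds if $S$ has an interior point or there are at most two covariates. It fails for the interaction of two binary factors and for the cubic term of a polynomial regression. Consistency is pointwise in the underlying law, and no rates are claimed.

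## 1. Introduction

Varying-coefficient models [5] allow the effect of a covariate to change with an index variable. For a response $Y$, an index $U\in[0,1]$ and covariates $X\in\mathbb R^p$, the model is

$$Y=\beta_0(U)+X^\top\beta(U)+\varepsilon. \tag{1}$$

It is partially linear when some slopes are constant. Each slope $\beta_j$ is zero, a nonzero constant, or a nonconstant function, and we call this its *type*. The list of types is the structure of the model. It determines which covariates to keep and how to estimate their effects.

Many methods recover this structure. Fan and Zhang [4] tested constancy, Xia et al. [17] used cross-validation, and Wang and Xia [16] selected variables with a kernel group LASSO. Wang and Kulasekera [15] and Hu and Xia [9] identified all three types by penalization, and Cheng et al. [2] treated ultra-high dimensions. These results rest on smoothness, which provides a known estimation rate above which a penalty or threshold can be placed. In [15] the coefficients and the conditional moments of the design have bounded second derivatives. Yet the data analysis in that paper suggests that one coefficient is a step function. This raises the question of whether structure detection needs smoothness at all.

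Related work points to a negative answer. Ritov and Bickel [11] showed that, without smoothness bounds, the slope of a partially linear model cannot be estimated at any polynomial rate. Shah and Peters [12] proved that a uniformly valid test of conditional independence has no power beyond its level. Boeken et al. [1] ruled out pointwise consistent finite-precision tests of that hypothesis; see also Sutherland [14]. The structure-agnostic theory of partially linear models [8,10] avoids smoothness, but replaces it by bounds on the errors of nuisance learners.

We show that the answer depends on the support $S$ of the covariates, and we determine it for every compact $S$. We assume bounded measurable coefficients and a positive continuous design density. The errors are either independent of the design, or sub-Gaussian and independent of $X$ given $U$. Then the type of $\beta_j$ can be detected consistently if and only if the number $\kappa_j(S)$ in (2) is positive. For example, if there are several treatment arms, a contrast of their regression curves can be classified if and only if it has exactly one positive or exactly one negative weight. A treatment can thus be compared with an average of controls, whereas a difference in differences cannot be classified. Detection can succeed even where no uniformly consistent estimator exists (Section 3.3).

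The reason is that a coefficient oscillating faster than the sample can resolve acts like a random coefficient. The conditional moment generating function of $Y$ then becomes a mixture of exponential functions of $x$. A change in $\beta_j$ can pass as noise precisely when such mixtures can be nearly flat on $S$.

Several ingredients are borrowed. Our rule searches an increasing sequence of closed classes, as in Dembo and Peres [3]. Hiding dependence in fine oscillations is the device of [11,12]. The use of light tails to overcome bounded confounding is known in sensitivity analysis [7]. To our knowledge, the criterion and the two results that connect it to the data, Lemmas 2 and 3, are new.

Section 2 gives the rule, the main theorems and ways to evaluate the criterion. Section 3 works through examples, and Section 4 concludes. The proofs of the theorems are in the Appendix.

## 2. Methodology

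Let $(U_i,X_i,Y_i)$, $i=1,\dots,n$, be independent observations from a law $P$ satisfying (1), and write $\mu(u,x)=\beta_0(u)+x^\top\beta(u)$. The support $S$ of $X$ is a known compact set that lies in no affine hyperplane. The intercept is a nuisance function. Functions of $u$ that agree almost everywhere are identified. As in [15], the targets are

$$B_1=\{j\ge1:\beta_j\ne0\},\qquad B_2=\{j\ge1:\beta_j\text{ is not constant}\}.$$

Call a set $\mathcal G$ of bounded measurable functions a *shape class* if $\{\gamma\in\mathcal G:\|\gamma\|_\infty\le M\}$ is compact in $L^1[0,1]$ for every $M$. Examples are $\{0\}$, the constants, the step functions with at most $k$ jumps at unspecified locations, and the monotone functions. We construct a rule for deciding whether $\beta_j\in\mathcal G$. The first two examples then give estimators of $B_1$ and $B_2$.

### 2.1. A design index and a detection rule

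Fix $j$. For $\lambda\in\mathbb R$ and a nonzero finite measure $\pi$ on $\{b\in\mathbb R^p:b_j=1,\ \|b\|\le R\}$, put

$$m_{\lambda,\pi}(x)=\int e^{\lambda b^\top x}\,\pi(db).$$

The design index is

$$\kappa_j(S)=\inf_{R\ge1}\ \sup_{\lambda\in\mathbb R}\ \inf_{\pi}\ \log\frac{\max_{S}m_{\lambda,\pi}}{\min_{S}m_{\lambda,\pi}}\ \in[0,\infty]. \tag{2}$$

It measures how well mixing over the other slopes can cancel the $j$th slope.

Let $\mathcal P$ be the set of laws satisfying (C1)–(C3) of Section 2.2. For a positive integer $L$, put $\omega_L=\min\{L,\kappa_j(S)/5\}$. Let $\mathcal Q_L$ consist of the $Q\in\mathcal P$ with the following properties, where $Q(A\times E)$ abbreviates $Q(U\in A,X\in E)$ and all sets are Borel.

Q1. $Q(U\in A)\le L|A|$, where $|A|$ is Lebesgue measure.

Q2. If $A$ and $A'$ lie in the same dyadic interval of length $2^{-L}$, then for all $E,E'$,
$$Q(A\times E)\,Q(A'\times E')\le e^{\omega_L}\,Q(A\times E')\,Q(A'\times E).$$

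Q3. Under (C3a), $\mu(U,X)$ lies almost surely in an interval of length $L$. Under (C3b), $E_Q(e^{Y^2/L}\mid U,X)\le2$ almost surely.

These classes increase with $L$. Let $T_1,T_2,\dots$ enumerate the half-open boxes in $\mathbb R^{p+2}$ with dyadic rational or infinite endpoints, and set

$$D(P,Q)=\sum_{m\ge1}2^{-m}|P(T_m)-Q(T_m)|.$$

With $\mathbb P_n$ the empirical law, say that a class *fits* if it contains a $Q$ with $D(\mathbb P_n,Q)<n^{-1/3}$. This event is measurable, because the distance to a class is a continuous function of $(\mathbb P_n(T_m))_{m\ge1}$. The rule has two steps.

1. Let $\hat L$ be the smallest $L\le n$ for which $\mathcal Q_L$ fits, with $\hat L=n$ if there is none.
2. Declare $\beta_j\in\mathcal G$ if and only if the class of laws in $\mathcal Q_{\hat L}$ whose $j$th slope belongs to $\mathcal G$ fits.

### 2.2. Technical assumptions and theoretical properties

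We use the following conditions.

C1. For some probability measure $\nu$ with support $S$, the pair $(U,X)$ has a density $f$ with respect to $du\,\nu(dx)$ that is bounded away from zero and infinity on $[0,1]\times S$.

C2. The functions $\beta_0,\dots,\beta_p$ are bounded and measurable.

C3. One of the following, chosen in advance, holds.
 (a) $\varepsilon$ is independent of $(U,X)$.
 (b) $\varepsilon$ is independent of $X$ given $U$, and $E(e^{c\varepsilon^2}\mid U)$ is bounded for some $c>0$.

C4. The density $f$ is continuous.

**Remark 1.** Neither $\nu$, $f$, the error law nor any of the bounds is known. Condition (C3a) requires no moments. Condition (C3b) allows normal errors with a bounded measurable variance function $\sigma^2(U)$. Both restrict the dependence of $\varepsilon$ on $X$ more than the mean and variance conditions of [15] do. The slopes are identified in every case: $P$ determines $\mu$ up to an additive function of $u$, and $S$ spans $\mathbb R^p$ affinely.

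**Theorem 1** (*Selection consistency*). *Let $\kappa_j(S)>0$ and let $\mathcal G$ be a shape class. Under (C1)–(C4), with probability one, the rule decides correctly whether $\beta_j\in\mathcal G$ for all sufficiently large $n$. If $\kappa_j(S)=\infty$, condition (C4) can be dropped.*

For the converse, fix any $\nu$ with support $S$. Let $\mathcal P^*$ consist of the laws satisfying (C1) and (C4) with this $\nu$, whose coefficient functions are continuous, and whose error is independent of $(U,X)$ and is the sum of a standard normal variable and an independent bounded symmetric variable. These laws satisfy both versions of (C3).

**Theorem 2** (*Impossibility*). *Let $\kappa_j(S)=0$. Let $\phi_n$ be tests such that $E_P\phi_n\to1$ for every $P\in\mathcal P^*$ in which $\beta_j$ is a nonzero constant. Then there is a $P\in\mathcal P^*$ with $\beta_j=0$ and standard normal errors for which*

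$$\limsup_{n\to\infty}E_P\phi_n=1.$$

The law in Theorem 2 does not depend on $n$. Together the two theorems give the characterization.

**Corollary 1.** *Consider the model defined by (C1)–(C4), with either version of (C3). Some rule identifies the type of $\beta_j$ with probability tending to one under every law in the model if and only if $\kappa_j(S)>0$. In particular, $(B_1,B_2)$ can be estimated consistently if and only if $\min_j\kappa_j(S)>0$.*

**Remark 2.** The laws in $\mathcal P^*$ satisfy the assumptions of [15] with continuity in place of bounded second derivatives. When $\kappa_j(S)=0$, no method retains selection consistency under that weakening. When all the indices are positive, any estimator fitted to the selected structure eventually coincides with its oracle version.

The obstruction in Theorem 2 uses the fact that the shape of the error law is unknown.

**Theorem 3.** *Assume (C1), (C2) and (C3a). Suppose the error law belongs to the location-scale family of a known law with unbounded support. Restrict $\mathcal P$ accordingly and take $\omega_L=L$. Then, for every $S$, every $j$ and every shape class $\mathcal G$, the rule is almost surely correct for all sufficiently large $n$.*

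### 2.3. Evaluation of the index

Let $e_j$ be the $j$th unit vector. We say that $S$ has a *$j$-chord* if $x+se_j\in\operatorname{conv}S$ for some $x\in S$ and $s\ne0$.

**Theorem 4.**

1. *If $S$ has a $j$-chord, then $\kappa_j(S)=\infty$. This is so for every $j$ if $p\le2$, or if some point of $S$ is interior to $\operatorname{conv}S$.*
2. *We have $\kappa_j(S)>0$ if there are $S$-valued random vectors $X'$ and $X''$ such that*
$$EX_j'\ne EX_j''\quad\text{and}\quad Ee^{b^\top X'}\le Ee^{b^\top X''}\ \text{ for all } b \text{ with } b_j=0. \tag{3}$$
*For finite $S$ this condition is also necessary.*
3. *If $S$ is the vertex set of a polytope and has no $j$-chord, then $\kappa_j(S)=0$.*
4. *Let $S=\{x(z):z\in\mathcal Z\}$ with $\mathcal Z\subset\mathbb R^d$ compact. Suppose that $x_j(z)=h(z)$ for some $h\in C^2(\mathbb R^d)$, and that $z_1,\dots,z_d$ and $\|z\|^2$ are linear combinations of the other coordinates of $x(z)$. Then $\kappa_j(S)=0$.*

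The inequality in (3) is a moment generating function order on the remaining covariates. See [13] for orders of this kind.

## 3. Examples

We call a slope *detectable* when its type can be identified consistently under (C1)–(C4).

### 3.1. Continuous covariates

If $S$ has an interior point, every slope is detectable, even without (C4). This also covers unbounded covariates, provided the joint density is bounded away from zero and infinity on $[0,1]\times S$ for a known closed ball $S$. One discards the observations with $X\notin S$. Under these design conditions and (C2)–(C3), the one-jump hypothesis proposed in [15] for the Boston housing data can be decided consistently.

For polynomial regression, let $X=(Z,\dots,Z^p)$ with $Z$ supported on a compact interval. All slopes are detectable when $p\le2$. By part 4 of Theorem 4, the coefficient of $Z^j$ is not detectable for any $j\ge3$.

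For $(Z_1,Z_2)$ supported on $[-1,1]^2$, the interaction in $X=(Z_1,Z_2,Z_1Z_2)$ is detectable, since $0\in S$ and $e_3\in\operatorname{conv}S$. It ceases to be detectable when $Z_1^2$ and $Z_2^2$ are added to the model.

### 3.2. Factors

If $S\subset\{0,1\}^p$, a $j$-chord exists exactly when two points of $S$ differ only in coordinate $j$. By parts 1 and 3, $\beta_j$ is detectable if and only if $X_j$ is not a function of the other covariates. Thus for two binary factors with $X=(Z_1,Z_2,Z_1Z_2)$, the first two slopes are detectable and the third is not.

Next consider $k$ arms with regression curves $\mu_1(u),\dots,\mu_k(u)$, and a contrast $c\ne0$ with $\sum c_i=0$. Code the arms by the vertices $v_i$ of a simplex in $\mathbb R^{k-1}$, chosen so that $\sum c_iv_i=e_1$. Then $\beta_1=\sum c_i\mu_i$. The point $v_l+se_1$ has barycentric coordinates $1\{i=l\}+sc_i$. Hence a 1-chord exists, and the contrast is detectable, if and only if $c$ has exactly one positive or exactly one negative entry.

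### 3.3. Two boundary cases

*Detection without a chord.* Let $X=(Z_1,Z_2,Z_1Z_2)$, where $Z$ takes the six values $(\pm1,\pm1)$, $(1,0)$ and $(0,1)$. There is no 3-chord, because $z_1z_2$ is affine on each edge of the square.

Let $Z'$ be uniform on the last two points. Let $Z''$ put masses $\frac12+t,\ \frac14-t,\ \frac14-t,\ t$ on $(1,1),(1,-1),(-1,1),(-1,-1)$, with $t=1/24$. The means of $Z_1Z_2$ are $0$ and $4t$, and

$$Ee^{b^\top Z''}-Ee^{b^\top Z'}=e^{b_1}\sinh^2(b_2/2)+e^{b_2}\sinh^2(b_1/2)+4t\sinh b_1\sinh b_2 .$$

This is nonnegative when $b_1b_2\ge0$. By symmetry it remains to consider $b_1>0>b_2$. Put $r=e^{-b_1}$ and $s=e^{b_2}$. Multiplying by $rs$ gives

$$\tfrac14\{(1-s)^2+s^2(1-r)^2\}-t(1-r^2)(1-s^2),$$

which is nonnegative because $(1-r)(1-s)\le\frac32\{(1-s)^2+s^2(1-r)^2\}$. So (3) holds and the interaction is detectable.

*Detection without uniform estimation.* Let $X=(Z,Z^2)$ with $Z$ uniform on $\{-1,0,1\}$, and take standard normal errors. Let the values of $\mu$ at the three design points be periodic in $u$ with period $1/N$. On the three thirds of each period, let them be

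$$(0,0,0),\ (0,1,2),\ (2,1,0)\qquad\text{or}\qquad(0,0,2),\ (2,0,0),\ (2,1,2).$$

The first model has $\beta_2=0$ and the second has $\beta_2=1$. At each design point both models take the same two values. Choose $f\in\{3/4,3/2\}$ so that these values are equally likely.

By (A.7) below, the rejection probabilities of any test under the two models have the same limit as $N\to\infty$ with $n$ fixed. Thus a constant $\beta_2$ has no uniformly consistent estimator under (C1)–(C3), even with fixed bounds. Nevertheless $\kappa_2(S)=\infty$, so its type is detected almost surely under these same conditions.

## 4. Conclusion

Under (C1)–(C4), the support of the covariates alone decides whether the structure of a varying-coefficient model can be learned. If all the indices $\kappa_j(S)$ are positive, bounded measurable coefficients suffice. If one vanishes, even continuity is not enough.

Our rule establishes what is possible and is not a practical algorithm. Finding an efficient version is open. We have also not determined whether (C4) can be removed when $0<\kappa_j(S)<\infty$.

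## Appendix

A *rectangle* is a product $J=I\times E$ of a dyadic interval and a dyadic cube, both half-open. Conditioning on $J$ or $I$ means conditioning on $(U,X)\in J$ or $U\in I$. If $D(Q_n,P)\to0$ and $P(J)>0$, the law of $Y$ given $J$ under $Q_n$ converges weakly to that under $P$.

Consider a law in $\mathcal Q_L$. Under (C3a), move a constant from the intercept to the error so that $0\le\mu(U,X)\le L$, and put $Y^\circ=\mu(U,X)$. Under (C3b), put $Y^\circ=Y$. In both cases $E(Y^\circ\mid U=u,X=x)$ is affine in $x$ with slope $\beta(u)$ and is almost surely at most $L$ in absolute value. By (C1), Fubini's theorem and continuity in $x$, this bound holds on all of $S$ for almost every $u$. Since $S$ spans $\mathbb R^p$ affinely, (Q3) gives

$$\|\beta(u)\|\le C_0,\qquad E(e^{tY^\circ}\mid U=u,X=x)=c_t(u)e^{t\beta(u)^\top x},\qquad C_t^{-1}\le c_t(u)\le C_t . \tag{A.1}$$

Here $C_0$ depends only on $(L,S)$ and $C_t$ only on $(t,L,S)$.

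**Lemma 1.** *If $Q_n\in\mathcal Q_L$, $P\in\mathcal P$ and $D(Q_n,P)\to0$, then $P\in\mathcal Q_L$.*

**Proof.** Properties (Q1) and (Q2) pass to the limit on dyadic sets. In each argument separately they are inequalities between measures, so they extend to Borel sets.

Under (C3b), weak convergence gives $E_P(e^{Y^2/L}\mid J)\le2$ for every rectangle of positive probability. This implies (Q3).

Under (C3a), $Q_n(Y\le y\mid J)\le Q_n(Y\le y+L\mid J')$ for any two rectangles of positive probability. For dyadic $y$ this passes to $P$. Let $F$ be the error distribution function of $P$. Martingale convergence and right continuity give

$$F(y-\mu(z))\le F(y+L-\mu(z'))$$

for all $y$ and all design points $z,z'$ in a set of full probability. No distribution function satisfies $F(y)\le F(y-s)$ for all $y$ with $s>0$. Hence $\mu(z')-\mu(z)\le L$. □

**Lemma 2.** *In the setting of Lemma 1, let $\beta^n$ and $\beta$ be the slope vectors of $Q_n$ and $P$, and suppose that $\beta_j^n\to\gamma$ in $L^1[0,1]$. For almost every $u$ the following holds. For every real $t$ there is a nonzero finite measure $\pi$ on $\{b:b_j=\gamma(u)-\beta_j(u),\ \|b\|\le2C_0\}$ such that $m(x)=\int e^{tb^\top x}\pi(db)$ satisfies*

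$$\max_Sm\le e^{4\omega_L}\min_Sm.$$

**Proof.** By Lemma 1, (A.1) also applies to $P$.

*Step 1: removing the error.* We claim that, along a subsequence, there is a positive function $\psi$ such that

$$E_{Q_n}(e^{tY^\circ}\mid J)\to\psi(t)\,E_P(e^{tY^\circ}\mid J) \tag{A.2}$$

for all $t$ and all rectangles with $P(J)>0$. Under (C3b) this holds with $\psi=1$, by weak convergence and the uniform integrability supplied by (Q3).

Under (C3a), the laws of $Y$ converge and $Y^\circ\in[0,L]$, so the error laws of the $Q_n$ are tight. Pass to a subsequence along which they converge to some $F'$ and, for every $J$, the law of $Y^\circ$ given $J$ converges to some $G_J'$. Let $F$ and $G_J$ be the corresponding laws under $P$. Then

$$G_J'*F'=G_J*F.$$

By martingale convergence there is a shrinking sequence of rectangles along which $G_J$ tends to a point mass. Taking a limit point of $G'_J$ along it gives $F=G*F'$ for a compactly supported law $G$. Hence $G_J'*F'=G_J*G*F'$ for every $J$. The characteristic function of $F'$ is nonzero near the origin, and those of the other factors are entire. Therefore

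$$F=G*F',\qquad G_J'=G_J*G. \tag{A.3}$$

This proves (A.2), with $\psi$ the moment generating function of $G$.

*Step 2: localizing in $x$.* Fix $t$ and a dyadic interval $I\subset[0,1]$ of length at most $2^{-L}$. By (Q2), the law of $U$ given $I\times E$ has a density between $e^{-\omega_L}$ and $e^{\omega_L}$ with respect to its law given $I$. This is true under $Q_n$ and under $P$. Define

$$m_{n,I}(x)=E_{Q_n}\{c_t^n(U)e^{t\beta^n(U)^\top x}\mid I\},\qquad m_I(x)=E_P\{c_t(U)e^{t\beta(U)^\top x}\mid I\}.$$

For $x\in E$, the logarithms of $m_{n,I}(x)$ and $E_{Q_n}(e^{tY^\circ}\mid I\times E)$ differ by at most $\omega_L+|t|C_0\operatorname{diam}E$. The same bound holds under $P$.

We can write $m_{n,I}(x)=\int e^{tb^\top x}\pi_{n,I}(db)$, where $\pi_{n,I}$ is the law of $\beta^n(U)$ given $I$, weighted by $c^n_t(U)$. This measure lives on $\|b\|\le C_0$ and has mass in $[C_t^{-1},C_t]$. Let $\pi_I$ be a weak limit point as $n\to\infty$.

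Let $S_0$ be the set of $x\in S$ all of whose dyadic cubes have positive probability under $P$. It has full probability, so it is dense in $S$. Apply (A.2) and let $E$ shrink to $x\in S_0$. By continuity, for all $x\in S$,

$$e^{-2\omega_L}\le\frac{\int e^{tb^\top x}\pi_I(db)}{\psi(t)\,m_I(x)}\le e^{2\omega_L}. \tag{A.4}$$

*Step 3: localizing in $u$.* Let $u$ be a Lebesgue point of $\gamma$, $\beta_0$ and $\beta$. This choice does not depend on $t$. By (Q1), and because $P(U\in I)\ge|I|\inf f$,

$$\limsup_nE_{Q_n}\{|\beta_j^n(U)-\gamma(u)|\mid I\}\le\frac{L}{|I|\inf f}\int_I|\gamma(v)-\gamma(u)|\,dv\longrightarrow0 \tag{A.5}$$

as $I$ shrinks to $u$. Since $c_t^n\le C_t$, any weak limit point $\pi'$ of the $\pi_I$ is concentrated on $b_j=\gamma(u)$. Its mass is at least $C_t^{-1}$.

The bounds on $c_t$ and $f$ also give $m_I(x)/m_I(0)\to e^{t\beta(u)^\top x}$. By (A.4), the translate of $\pi'$ by $-\beta(u)$ has the required property. □

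**Proof of Theorem 1.** First, $P\in\mathcal Q_L$ for some $L$. Properties (Q1) and (Q3) hold for large $L$ by (C1)–(C3). Property (Q2) follows by integration once

$$f(u,x)f(u',x')\le e^{\omega_L}f(u,x')f(u',x)\qquad\text{for }|u-u'|\le2^{-L}.$$

Under (C4) this holds for large $L$ by uniform continuity of $\log f$. If $\kappa_j(S)=\infty$, then $\omega_L=L$ and (C1) suffices.

Let $L^*$ be the least $L$ with $P\in\mathcal Q_L$. We have

$$D(\mathbb P_n,P)\le\max_{m\le n}|\mathbb P_n(T_m)-P(T_m)|+2^{-n}.$$

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $D(\mathbb P_n,P)<n^{-1/3}$ for all large $n$. By Lemma 1, $P$ has positive distance from each $\mathcal Q_L$ with $L<L^*$. Hence $\hat L=L^*$ eventually. If $\beta_j\in\mathcal G$, the rule is then correct.

Suppose that $\beta_j\notin\mathcal G$. It suffices to show that $P$ has positive distance from the laws in $\mathcal Q_{L^*}$ whose $j$th slope lies in $\mathcal G$. Otherwise a sequence of such laws converges to $P$. By (A.1) and the definition of a shape class, we may assume that $\beta_j^n\to\gamma\in\mathcal G$ in $L^1$.

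Choose a point $u$ at which Lemma 2 applies and $\delta=\gamma(u)-\beta_j(u)\ne0$. Given $\lambda$, apply the lemma with $t=\lambda/\delta$ and map $b$ to $b/\delta$. The resulting measure is admissible in (2) with $R=2C_0/|\delta|$, which does not depend on $\lambda$. Thus $\kappa_j(S)\le4\omega_{L^*}<\kappa_j(S)$, a contradiction. □

For the converse we turn flat exponential mixtures into a bounded random affine function whose law hardly depends on $x$. Put $y(w)=w/(1-|w|)$, and let $g$ be the probability density on $(-1,1)$ proportional to $e^{-y(w)^2}$.

**Lemma 3.** *Let $\kappa_j(S)=0$ and $0<\eta<1$. There is a $\delta_0(\eta)>0$ such that, whenever $0<|\delta|\le\delta_0(\eta)$, there is a random vector $(\xi_0,\xi)\in\mathbb R^{1+p}$ with $|\xi_0|\le2$, $\|\xi\|\le1$ and $\xi_j=\delta$, for which $\xi_0+\xi^\top x$ has a density $g_x$ satisfying*

$$e^{-\eta}g\le g_x\le e^\eta g\qquad\text{for every }x\in S.$$

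**Proof.** We cut $g$ into pieces on which its logarithm is nearly linear and use one exponential mixture for each piece.

*Construction.* Choose $R$ so that the supremum in (2) is below $\eta/3$. Let $r=\max_S\|x\|$ and assume that $|\delta|R\max(1,8r)\le1$. For $i\in\mathbb Z$ put

$$\chi_i(w)=(1-|y(w)-i|)_+,\qquad\lambda_i=2i(1+|i|)^2 .$$

Then $\sum_i\chi_i=1$ on $(-1,1)$. Apply (2) with $\lambda=\delta\lambda_i$ and rescale. This gives measures $\pi_i$ on $\{b:b_j=\delta,\ \|b\|\le|\delta|R\}$ with

$$1\le\int e^{\lambda_ib^\top x}\pi_i(db)\le e^{\eta/3},\qquad x\in S.$$

Let $h_i(b)$ be $\max_Sb^\top x$ for $i\ge0$ and $\min_Sb^\top x$ for $i<0$. Put

$$d_i=d_i(b,x)=h_i(b)-b^\top x,\qquad\rho_i(db)=e^{\lambda_ih_i(b)}\pi_i(db).$$

Then $|d_i|\le2|\delta|Rr\le1/4$, with $d_i\ge0$ for $i\ge0$ and $d_i\le0$ for $i<0$. Moreover,

$$1\le\int e^{-\lambda_id_i}\,d\rho_i\le e^{\eta/3},\qquad\rho_i(\mathbb R^p)\le C(1+|i|)^{3p}, \tag{A.6}$$

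where $C$ depends only on $S$. For the second bound, take a $(1+|\lambda_i|)^{-1}$-net in $S$ with $O((1+|\lambda_i|)^p)$ points. Since $\|b\|\le1$, the quantity $e^{\lambda_ih_i(b)}$ is at most $e$ times the sum of $e^{\lambda_ib^\top x}$ over the net.

Give the triple $(i,\tau,b)$ the measure $g(\tau)\chi_i(\tau)\,d\tau\,\rho_i(db)$, and set $\xi_0=\tau-h_i(b)$ and $\xi=b$. These satisfy the required bounds. Before normalization, $\xi_0+\xi^\top x=\tau-d_i$ has density

$$\tilde g_x(w)=\sum_i\int(g\chi_i)(w+d_i)\,d\rho_i,$$

where $g\chi_i$ is extended by zero. The terms with $i\ge0$ vanish outside $(-3/4,1)$, and those with $i<0$ vanish outside $(-1,1/4)$. We compare $\tilde g_x/g$ with

$$H_x(w)=\sum_i\chi_i(w)\int e^{-\lambda_id_i}\,d\rho_i\in[1,e^{\eta/3}].$$

*Near the endpoints.* Let $w\to1$, so that only positive $i$ contribute. Write $y=y(w)$ and $y'=y(w+d_i)$. Terms of $\tilde g_x$ with $w+d_i\ge1$ vanish. For the others,

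$$y'-y=d_i(1+y)(1+y').$$

Suppose first that $d_i\le y^{-5/2}$. Then $w+d_i<1$ and $y'-y=O(y^{-1/2})$, and only indices with $|i-y|\le2$ contribute to either sum. For these,

$$y'^2-y^2=d_i\{\lambda_i+O(y^2)\}=\lambda_id_i+O(y^{-1/2}).$$

It follows that

$$\frac{(g\chi_i)(w+d_i)}{g(w)}=e^{-\lambda_id_i}\{\chi_i(w)+O(y^{-1/2})\}.$$

By (A.6), these parts of $\tilde g_x/g$ and $H_x$ differ by $O(y^{-1/2})$.

Suppose next that $d_i>y^{-5/2}$. The contribution to $H_x$ is $O(y^{3p}e^{-\sqrt y})$ by (A.6). A nonzero term of $\tilde g_x$ has $i\ge y-1$ and $y'-y\ge\max(y^{-1/2},i-1-y)$. Since $y'^2-y^2\ge2y(y'-y)$, the contribution to $\tilde g_x/g$ is at most

$$C\sum_{i\ge y-1}(1+i)^{3p}\exp\{-\sqrt y-y(i-1-y)_+\}=O(y^{3p}e^{-\sqrt y}).$$

The case $w\to-1$ is symmetric. Hence $\tilde g_x/g-H_x\to0$ as $|w|\to1$, uniformly in $x$ and $\delta$.

*Away from the endpoints.* Fix a compact subinterval of $(-1,1)$ and let $\delta\to0$. Then $d_i\to0$ uniformly, only a fixed finite set of indices contributes, and their masses are bounded by (A.6). Thus $\tilde g_x/g-H_x\to0$ uniformly on the subinterval and in $x$.

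For small $\delta$ we conclude that $e^{-\eta/3}\le\tilde g_x/g\le e^{2\eta/3}$ on $(-1,1)$. The total mass of the triple lies between the same bounds. Normalizing proves the lemma. □

We shall use Fejér's averaging lemma. If $K(u,v)$ is continuous on $[0,1]^n\times\mathbb R^n$ and 1-periodic in each $v_i$, and $\phi$ is bounded and measurable, then

$$\int_{[0,1]^n}\phi(u)K(u,Nu)\,du\to\int_{[0,1]^{2n}}\phi(u)K(u,v)\,dv\,du\qquad(N\to\infty). \tag{A.7}$$

This follows from trigonometric approximation and the Riemann–Lebesgue lemma. By $L^1$ approximation, it also holds for bounded measurable periodic $K$ depending only on $v$.

**Lemma 4.** *Let $\kappa_j(S)=0$, $0<\eta<1$, $0<|\delta|\le\delta_0(\eta)$ and $a>0$. Let $P\in\mathcal P^*$ have $\beta_j\equiv\theta$ and error $\varepsilon'+aW$. Here $W$ has density $g$ and is independent of $\varepsilon'$, and $\varepsilon'$ has a law allowed in $\mathcal P^*$. Given finitely many tests and $\alpha>0$, there is a $P'\in\mathcal P^*$ such that:*

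1. *its error has the law of $\varepsilon'$, and its $j$th slope is the constant $\theta+a\delta$;*
2. *each coefficient differs from that of $P$ by at most $2a$, and its design density $f'$ satisfies $|\log(f'/f)|\le2\eta$;*
3. *the rejection probability of each given test changes by less than $\alpha$.*

**Proof.** Realize $(\xi_0,\xi)$ from Lemma 3 as a Borel function of a uniform variable $v\in[0,1]$. Put

$$\ell(v,x)=\xi_0(v)+\xi(v)^\top x,\qquad q(v,x)=(g/g_x)(\ell(v,x))\in[e^{-\eta},e^\eta].$$

For each $x\in S$, the variable $\ell(v,x)$ has density $g$ under $q(v,x)\,dv$. If $\varphi$ is the density of $\varepsilon'$, the density of $P$ is therefore $\int_0^1p(u,x,y;v)\,dv$, where

$$p(u,x,y;v)=f(u,x)\,q(v,x)\,\varphi\{y-\mu(u,x)-a\ell(v,x)\}.$$

Approximate $\xi_0$, $\xi$ and $q$ in measure by continuous functions that are 1-periodic in $v$, keeping the same bounds and $\xi_j\equiv\delta$. Periodic mollification does this for $(\xi_0,\xi)$, and Lusin's theorem with truncation does it for $q$. The density $\varphi$ is continuous with Gaussian tails. By dominated convergence, the resulting function $\tilde p$ can be made arbitrarily close to $p$ in $L^1$.

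Let $P_N'$ have density proportional to $\tilde p(u,x,y;Nu)$. The normalizing constant lies in $[e^{-\eta},e^\eta]$, so $P_N'$ belongs to $\mathcal P^*$ and has the first two properties.

For a test based on $n$ observations, apply (A.7) with the $(x_i,y_i)$ fixed, and then use dominated convergence. As $N\to\infty$, its rejection probability tends to that under the density proportional to $\int_0^1\tilde p\,dv$. This law can be made arbitrarily close to $P$ in total variation, which gives the third property. □

**Proof of Theorem 2.** Put $a_k=\eta_k=2^{-k}$. Let $\zeta\sim N(0,1)$ and $W_1,W_2,\dots\sim g$ be independent, and set

$$\varepsilon_k=\zeta+\sum_{i>k}a_iW_i .$$

Choose $\theta_k=0$ for even $k$ and $\theta_k>0$ for odd $k$, so small that $|\theta_k-\theta_{k-1}|\le a_k\delta_0(\eta_k)$ for all $k\ge1$.

Let $P_0$ have $f\equiv1$, zero coefficients and error $\varepsilon_0$. We construct laws $P_k\in\mathcal P^*$ with $j$th slope $\theta_k$ and error $\varepsilon_k$, together with increasing sample sizes $n_k$ for odd $k$.

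Obtain $P_k$ from $P_{k-1}$ by Lemma 4, with $a=a_k$, $\eta=\eta_k$, $\delta=(\theta_k-\theta_{k-1})/a_k$, $\alpha=2^{-k}$ and the tests $\phi_{n_l}$ already chosen. If $k$ is odd, use the assumed consistency to choose $n_k$ with $E_{P_k}\phi_{n_k}>1-1/k$.

The coefficients and the logarithms of the design densities converge uniformly. The error densities converge uniformly to the standard normal density. By Scheffé's theorem, $P_k$ converges in total variation to a law $P\in\mathcal P^*$ with $\beta_j=0$ and standard normal errors. For odd $k$,

$$E_P\phi_{n_k}\ge1-\frac1k-\sum_{l>k}2^{-l},$$

and the right side tends to one. □

**Proof of Theorem 3.** The first two paragraphs of the proof of Theorem 1 apply with $\omega_L=L$. It remains to show that $\gamma=\beta_j$ in the setting of Lemma 2.

By the convergence of types theorem, $F'$ in (A.3) is either degenerate or in the given family. Thus $\varepsilon$ has the law of $\rho\varepsilon+W$, where $\rho\ge0$ and $W$ is a bounded variable, independent of $\varepsilon$, whose law is a translate of $G$.

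If $\rho<1$, iterating this identity shows that $\varepsilon$ is bounded, which is excluded. If $\rho>1$, the characteristic function satisfies $|\hat F(t)|\ge|\hat F(t/\rho^k)|\to1$, so $\varepsilon$ is degenerate, which is also excluded. Hence $\rho=1$ and $|\hat G|=1$ near zero. So $G$ is a point mass, say at $a$.

Let $\mu^n$ be the regression function of $Q_n$, let $u$ be as in Step 3, and let $x\in S_0$. Integrate $s\mapsto|s-a-\mu(u,x)|$ against both sides of $G_J'=G_J*G$. Localizing as in Step 2 gives

$$\limsup_nE_{Q_n}\{|\mu^n(U,x)-a-\mu(u,x)|\mid I\}\le e^{2L}E_P\{|\mu(U,x)-\mu(u,x)|\mid I\}.$$

The right side tends to zero as $I$ shrinks to $u$. Using $p+1$ affinely independent points of $S_0$, we obtain

$$\limsup_nE_{Q_n}\{|\beta_j^n(U)-\beta_j(u)|\mid I\}\to0.$$

Together with (A.5), this gives $\gamma(u)=\beta_j(u)$. □

**Proof of Theorem 4.** *Part 1.* Every $m=m_{\lambda,\pi}$ is convex, so

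$$\max_Sm\ge m(x+se_j)=e^{\lambda s}m(x)\ge e^{\lambda s}\min_Sm .$$

Letting $\lambda s\to\infty$ gives $\kappa_j(S)=\infty$. A chord clearly exists if $p=1$ or if a point of $S$ is interior to the hull. If $p=2$, order three affinely independent points of $S$ by the coordinate other than $j$. The line through the middle point in direction $e_j$ meets the segment joining the other two, and this gives a chord.

*Part 2, sufficiency.* Since the means in (3) differ, there is a $\lambda$ with

$$c=\log\bigl(Ee^{-\lambda X_j'}/Ee^{-\lambda X_j''}\bigr)>0.$$

For any $m=m_{\lambda,\pi}$, the function $e^{-\lambda x_j}m(x)$ is a mixture of exponentials with $j$th slope zero. So (3) gives

$$(\min_Sm)\,Ee^{-\lambda X_j'}\le(\max_Sm)\,Ee^{-\lambda X_j''},$$

and $\kappa_j(S)\ge c$.

*Part 2, necessity.* Let $S$ be finite and suppose that no pair satisfies (3). Let $\mathcal C\subset\mathbb R^S$ be the closed convex cone generated by $\pm1$ and the functions $e^{b^\top x}$ with $b_j=0$.

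If $x_j$ or $-x_j$ were outside $\mathcal C$, separation would give a signed measure of total mass zero that is nonnegative on these exponentials and nonzero on $x_j$. Its normalized negative and positive parts would satisfy (3). Hence $-\lambda x_j\in\mathcal C$ for every $\lambda$. Exponentiating and truncating the power series shows that $e^{-\lambda x_j}$ is a limit on $S$ of finite positive combinations of the $e^{b^\top x}$ with $b_j=0$.

Fix $\eta\in(0,1)$. For each $\lambda$ there are therefore affine functions $\ell_i$ with $j$th slope $\lambda$ such that $1\le\sum_ie^{\ell_i}\le1+\eta$ on $S$. By Carathéodory's theorem for cones, at most $|S|$ terms are needed.

We must also bound the slopes. Put $M=\log(|S|/\eta)$. For each $i$, consider the following constraints on an affine function: its $j$th slope is $\lambda$, it equals $\ell_i$ at the points of $S$ where $\ell_i>-M$, and it is at most $-M$ at the other points. The system is feasible, its right sides are bounded by $|\lambda|+M$, and its matrix is one of finitely many.

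Hoffman's theorem [6] implies that a feasible system $Az\le h$ has a solution with $\|z\|\le C_A\|h\|$, where $C_A$ depends only on $A$. So there is a solution $\ell_i'$ whose slope has norm at most $C(|\lambda|+M)$. Then

$$1-\eta\le\sum_ie^{\ell_i'}\le1+2\eta\quad\text{on }S.$$

For $|\lambda|\ge\eta$ this mixture is admissible with $R=C(1+M/\eta)$. For $|\lambda|<\eta$ use $m=e^{\lambda x_j}$, whose logarithmic ratio is at most $\eta\operatorname{diam}S$. Letting $\eta\to0$ gives $\kappa_j(S)=0$.

*Part 3.* Delete coordinate $j$. If the image of $x\in S$ lay in the convex hull of the images of the other points, then $x+se_j\in\operatorname{conv}(S\setminus\{x\})$ for some $s$. Since $x$ is a vertex, $s\ne0$, and we would have a chord. Thus each $x\in S$ is the unique maximizer on $S$ of some $b^\top x$ with $b_j=0$.

Scaling this $b$ to infinity in (3) gives $P(X'=x)\le P(X''=x)$ for every $x$. The two laws are then equal, so (3) cannot hold. Part 2 gives $\kappa_j(S)=0$.

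*Part 4.* Let $V$ be a ball containing all points within distance one of $\mathcal Z$. For $v\in V$ and $z\in\mathcal Z$, the remainder

$$r_v(z)=h(z)-h(v)-\nabla h(v)^\top(z-v)$$

satisfies $|r_v(z)|\le C\|z-v\|^2$. For $M>C$ and $\lambda\ne0$, put

$$m(x(z))=\int_V\exp\{\lambda r_v(z)-|\lambda|M\|z-v\|^2\}\,dv .$$

By the assumption on the other coordinates, this mixture is admissible in (2) with a radius that does not depend on $\lambda$. Moreover,

$$\int_{\|s\|\le1}e^{-|\lambda|(M+C)\|s\|^2}ds\le m(x(z))\le\int_{\mathbb R^d}e^{-|\lambda|(M-C)\|s\|^2}ds .$$

For fixed $\eta>0$, the ratio of these bounds tends to one as $M\to\infty$, uniformly over $|\lambda|\ge\eta$. For $|\lambda|<\eta$ use $m=e^{\lambda x_j}$ as before. Hence $\kappa_j(S)=0$. □
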